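# A Short Proof of the Consistency–Robustness Tradeoff for Online Sorting and TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *online sorting*, $n$ numbers are revealed one at a time, and each must be written permanently into a free cell of an array of size $n$. The cost is the total difference between neighboring entries. Bercea, Brodal, Iacono, Kozma and Panigrahi [ESA 2026] determined the tradeoff between consistency and robustness when the numbers come with predicted cells that form a permutation. For $\sqrt n\le r\le n$, the best consistency compatible with robustness $O(r)$ is $\Theta(n/r)$, even for randomized algorithms.

We give a simpler proof of their lower bound. It consists of one inequality about a single pair of adjacent cells, summed over the array. The inequality holds for every outcome of the random choices, so randomization requires only linearity of expectation. The same idea shows that every $r$-robust algorithm has expected cost $\Omega(n/r)$ on independent uniform inputs from $[0,1]$. To prove the whole tradeoff from first principles, we also give a condensed proof of the matching upper bound in every metric space, using algorithmic ideas of Olson and Bertram.

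**Keywords and phrases** Online sorting, online TSP, predictions, lower bounds

## 1 Introduction

An online sorting algorithm receives real numbers $x_1,\dots,x_n$ in this order, with $n$ known in advance. It must assign each number to an empty cell of an array $A[1\dots n]$ before seeing the next, and assignments are final. It pays
$$c:=\sum_{i=1}^{n-1}\bigl|A[i+1]-A[i]\bigr|,$$
which is compared with the cost $c_{\rm opt}$ of the best arrangement of the same elements. In *online TSP*, the elements are points of a metric space, and distances replace absolute differences. Both problems have competitive ratio $\Theta(\sqrt n)$, with or without randomization. This was established by Aamand *et al.* [1], Abrahamsen *et al.* [2] and Bertram [6].

Bercea *et al.* [5] asked how much predictions can help. In their model, $x_t$ is accompanied by a suggested cell $\hat i_t$, and $\hat i_1,\dots,\hat i_n$ is a permutation of $[n]$. Let $\hat c$ be the cost of accepting every suggestion. An algorithm is *$\alpha$-consistent* if $c\le\alpha\hat c$, and *$r$-robust* if $c\le r\,c_{\rm opt}$, for all inputs and predictions. For a randomized algorithm, the input is fixed in advance and $c$ is replaced by its expectation.

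The main result of [5] is the tight tradeoff between these two guarantees. In particular, constant consistency cannot be combined with robustness $O(\sqrt n)$. In this paper, we show that the obstruction can be seen by watching just two adjacent cells.

### 1.1 Our Results

Our main contribution is a short proof of the lower bound [5, Theorem 1]. We state it with explicit constants. The condition $n\ge2$ is needed only for an input of optimal cost 1 to exist.

▶ **Theorem 1.** *Let $n\ge2$ and $1\le r\le n$. For every deterministic or randomized algorithm for online sorting with predictions, there is an input of length $n$, with predictions and with $c_{\rm opt}=1$, on which*
$$\mathbb E[c]\ge\frac r4\cdot c_{\rm opt}\qquad\text{or}\qquad \mathbb E[c]\ge\frac{n-1}{8r}\cdot\hat c .$$

Setting $r=\sqrt n$ also recovers the randomized $\Omega(\sqrt n)$ lower bound of [2].

The other half of the tradeoff is [5, Theorems 2 and 3]. Those theorems assume that $c_{\rm opt}$ is known, an assumption that Olson [10] removed. We prove the stronger form.

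▶ **Theorem 2.** *For every $r\le n$ with $r=\Omega(\sqrt n)$, online TSP with predictions has a deterministic algorithm that is $O(n/r)$-consistent and $O(r)$-robust in every metric space, including the line. The algorithm does not need to know $c_{\rm opt}$.*

We claim no new algorithmic idea for Theorem 2. The reduction is Olson's, and the subroutine is a trimmed version of Bertram's algorithm. We condense their analyses and include both, so that neither half of the tradeoff rests on a cited result.

Finally, the proof of Theorem 1 uses so little about its input that it extends to inputs chosen without reference to $r$.

▶ **Theorem 3.** *Let $n\ge2$. Every $r$-robust algorithm for online sorting, possibly randomized, has expected cost at least $(n-1)/(128r)$ on each of the following inputs, whichever permutation is supplied as the prediction:*

(a) *the sequence in which $x_t$ is the fractional part of $t\sqrt2$;*

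(b) *a sequence of $n$ independent uniform samples from $[0,1]$, with the expectation taken over the samples as well.*

**Our Techniques.** We use the kind of input introduced in [1, 2] and adapted to predictions in [5]. It cycles through $k\approx r$ evenly spaced values and may at some point switch to a constant. As in [5], the predictions are perfect for the uninterrupted sequence and give no warning of the switch.

What changes is the accounting. The earlier proofs for randomized algorithms take snapshots of the whole array and count its gaps, that is, its maximal runs of empty cells. In [2], this leads to two coupled recurrences and Yao's principle. In [5], the input is divided into rounds, and the boundaries of the gaps are counted after each round. The proof then branches on the tail probabilities of these counts. One branch chooses between two constant continuations by averaging. The other applies a union bound to consecutive rounds and counts the adjacencies created within a round.

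We instead fix two adjacent cells and ask how long the first to be filled waits for the second. If the wait is shorter than $k$, the cells receive different values, so they pay on the uninterrupted input. Otherwise, they pay on at least $k$ interrupted inputs, namely those that switch during the wait. This gives a linear inequality between costs, which we sum over the array. Rounds, gap counts, tail probabilities, the second continuation and divisibility assumptions are no longer needed.

### 1.2 Related Work

Online algorithms with learned predictions, and the notions of consistency and robustness, were developed by Lykouris and Vassilvitskii [9] and Purohit *et al.* [11]. For online sorting, the papers closest to ours are [5] and [10]. The latter improves the algorithm of [5] and does not revisit the lower bound. Bercea *et al.* also obtain separate results for the uniform metric, which we do not discuss.

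The $\sqrt n$ barrier can also be avoided with extra cells [1, 4], with recourse [3], or with random inputs [2, 7, 8]. For independent uniform inputs, Hermansen [7] achieves expected cost $O(\log n)$, matching a lower bound of Hu [8]. By Theorem 3(b), every algorithm with this guarantee has worst-case competitive ratio $\Omega(n/\log n)$.

**Organization.** Section 2 proves Theorem 1. Section 3 proves Theorem 2, using a subroutine analyzed in Appendix A. Section 4 proves Theorem 3 and is not needed for the tradeoff. Section 5 concludes.

## 2 Lower Bound for Online Sorting with Predictions

In this section we prove Theorem 1.

**The Inputs.** Let $k=\lceil r\rceil$, so that $r\le k\le2r$. Define $X=(x_1,\dots,x_n)$ by
$$x_t:=\frac{(t-1)\bmod k}{2k}\quad\text{for }t<n,\qquad x_n:=1,$$
and for $j\in[n-1]$ define the sequence of length $n$
$$X_j:=(x_1,\dots,x_j,1,\dots,1).$$
Each of these sequences has minimum 0 and maximum 1, and hence $c_{\rm opt}=1$. All of them are given the same predictions, namely a permutation that sorts $X$. Thus $\hat c=1$ on $X$.

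**One Pair of Cells.** Fix the algorithm's random choices, using the same choices on all inputs. Let $c(Y)$ be its cost on input $Y$, and let $c_e(Y)$ be the part of that cost due to a pair $e$ of adjacent cells.

▷ **Claim 4.** Every pair $e$ of adjacent cells satisfies
$$2k\cdot c_e(X)+\frac2k\sum_{j=1}^{n-1}c_e(X_j)\ \ge\ 1 .$$

*Proof.* Suppose that on input $X$ the cells of $e$ are filled at times $s<t$. If $x_s\ne x_t$, then $c_e(X)\ge\frac1{2k}$, and the first term is at least 1.

If $x_s=x_t$, then $t-s\ge k$. Take any $j$ with $s\le j<t$. The runs on $X$ and $X_j$ agree through time $j$, when one cell of $e$ holds $x_s\le\frac12$ and the other is empty. On $X_j$, the empty cell later receives a 1, so $c_e(X_j)\ge\frac12$. There are at least $k$ such $j$, so the second term is at least 1. ◁

**Summing over the Array.** Adding Claim 4 over the $n-1$ pairs and taking expectations gives
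$$2k\cdot\mathbb E[c(X)]+\frac2k\sum_{j=1}^{n-1}\mathbb E[c(X_j)]\ \ge\ n-1 .$$
One of the two terms is at least $(n-1)/2$. If it is the first, then $\mathbb E[c(X)]\ge\frac{n-1}{4k}\ge\frac{n-1}{8r}$, and $X$ has $\hat c=1$. If it is the second, then $\mathbb E[c(X_j)]\ge\frac k4\ge\frac r4$ for some $j$, and $X_j$ has $c_{\rm opt}=1$. This proves Theorem 1. ◀

## 3 Online Sorting and TSP with Predictions

We now prove Theorem 2. For a finite multiset $S$ of points, let $\mathrm{opt}(S)$ be the least cost of an ordering of $S$. By the triangle inequality, deleting points cannot increase $\mathrm{opt}$. In particular, any two points of $S$ are within distance $\mathrm{opt}(S)$. The following subroutine, which uses no predictions, is described and analyzed in Appendix A.

▶ **Lemma 5** (Bertram [6], up to the constant). *In every metric space, there is a deterministic online algorithm that places any $m$ points into $m$ cells at cost at most $88\sqrt m$ times their optimal cost. It does not need to know the optimal cost.*

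We may assume $r\ge\sqrt n$, since raising $r=\Omega(\sqrt n)$ to $\sqrt n$ affects only the constants.

**Algorithm** (Olson [10])**.** Let $B=\lceil(n/r)^2\rceil\le n$. Cut the array into $q=\lceil n/B\rceil\le2n/B$ contiguous segments of at most $B$ cells. Run a separate copy of the algorithm of Lemma 5 on each segment, and pass $x_t$ to the segment containing $\hat i_t$. Since the predictions form a permutation, each segment receives exactly as many points as it has cells.

**Analysis.** Let $S_j$ be the multiset sent to segment $j$, let $S_{q+1}=\varnothing$, and put $o_j=\mathrm{opt}(S_j\cup S_{j+1})$. The pairs inside segment $j$ cost at most $88\sqrt B\,o_j$ in total. The pair joining it to the next segment, if any, costs at most $o_j$. Hence
$$c\le89\sqrt B\,\sum_{j=1}^q o_j .$$

We bound this sum in two ways. First, $o_j\le c_{\rm opt}$, so the sum is at most $(2n/B)\,c_{\rm opt}$. Second, $o_j$ is at most the cost of the predicted array restricted to segments $j$ and $j+1$. Each adjacent pair lies in at most two of these restrictions, so the sum is at most $2\hat c$. Therefore
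$$c\ \le\ 178\cdot\min\Bigl\{\sqrt B\cdot\hat c,\ \frac n{\sqrt B}\cdot c_{\rm opt}\Bigr\}.$$
Since $n/r\le\sqrt B\le\sqrt2\,n/r$, Theorem 2 follows. ◀

## 4 Lower Bounds for Fixed and Random Inputs

In this section we prove Theorem 3. If the cells of an adjacent pair $e$ are filled at times $s<t$, call $w_e=t-s$ the *wait* of $e$. The argument of Section 2 shows that a robust algorithm has short waits on average. To cover all of $[0,1]$, we use both constant continuations, as in [2, 5].

▶ **Lemma 6.** *On every input $X\in[0,1]^n$ with any predictions, an $r$-robust algorithm satisfies $\mathbb E\bigl[\sum_e w_e\bigr]\le2r(n-1)$.*

*Proof.* For $j\in[n-1]$ and $a\in\{0,1\}$, let $X_j^a=(x_1,\dots,x_j,a,\dots,a)$, with the same predictions as $X$. Fix the random choices, and suppose that on $X$ the pair $e$ is filled at times $s<t$. For every $j$ with $s\le j<t$, the three runs agree through time $j$, so
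$$c_e(X_j^0)+c_e(X_j^1)=x_s+(1-x_s)=1.$$
It follows that $\sum_e w_e\le\sum_{j,a}c(X_j^a)$. Each of these $2(n-1)$ inputs has optimal cost at most 1, and hence expected cost at most $r$. ◀

*Proof of Theorem 3.* Let $\varepsilon=1/(32r)$. For a fixed input, let $N$ be the number of pairs of times $s<t$ with $t-s\le4r$ and $|x_s-x_t|<\varepsilon$. Every pair of adjacent cells has wait more than $4r$, or has cost at least $\varepsilon$, or is filled at one of these $N$ pairs of times. Thus
$$n-1\le\frac1{4r}\sum_e w_e+\frac c\varepsilon+N .$$
By Lemma 6, $\mathbb E[c]\ge\varepsilon\bigl(\frac{n-1}2-N\bigr)$. It therefore suffices to show that $N\le(n-1)/4$, in expectation for (b).

For (a), let $s<t$ and $u=t-s$. Then $|x_s-x_t|=|u\sqrt2-p|<1$ for an integer $p$, which must satisfy $0<p<u\sqrt2+1$. The classical Liouville estimate gives
$$|u\sqrt2-p|=\frac{|2u^2-p^2|}{u\sqrt2+p}\ge\frac1{4u}.$$
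This exceeds $\varepsilon$ when $u\le4r$, so $N=0$.

For (b), at most $4r(n-1)$ pairs of times satisfy $0<t-s\le4r$. Each is counted in $N$ with probability at most $2\varepsilon$, so $\mathbb E[N]\le(n-1)/4$. ◀

## 5 Closing Remarks

Lemma 6 gives a reason for the tradeoff: in the array of an $r$-robust algorithm, neighboring cells are filled within $O(r)$ steps of each other on average. If elements that arrive this close together differ by $\Omega(1/r)$, the algorithm must pay $\Omega(n/r)$.

The lower bound uses only one property of the predictions, namely that advice which is perfect for $X$ may also be presented with every $X_j$. It therefore remains valid if the whole predicted permutation is revealed at the start. The upper bound, in contrast, relies on each segment receiving the right number of points. Extending it to predictions that may collide is a question raised in [5, 10], which we leave open.

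## A Online TSP without Predictions

We prove Lemma 5. Blocks and recursion on the empty cells come from [1], doubling comes from [2], and the use of well-separated centers comes from [6]. In the version below, each block supplies its own center, so there is no separate covering to maintain or to assign to blocks. Throughout, $c_{\rm opt}$ is the optimal cost of the $m$ points.

**Algorithm.** Let $b=\lceil\sqrt m\rceil\le2\sqrt m$. Cut the array into at most $b$ contiguous blocks of at most $b$ cells, each to be filled from left to right.

When a point $x$ arrives, let $L$ be the optimal cost of the points seen so far, including $x$, rounded up to the nearest number in $\{0\}\cup\{2^z:z\in\mathbb Z\}$. Thus $L$ never decreases, and $L\le2c_{\rm opt}$. Put $\delta=4bL/m$. The *leader* of a block is the first point placed in it under the current value of $L$, if there is one. Apply the first rule that is possible:

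1. Put $x$ in a non-full block whose leader is within distance $\delta$ of $x$.
2. Put $x$ in a non-full block that has no leader.
3. Regard the empty cells, in order, as a new array, and run the algorithm afresh on it for $x$ and all later points.

**Analysis.** Suppose Rule 3 is reached while $p\ge1$ blocks are non-full. All of them have leaders. These leaders and $x$ are pairwise more than $\delta$ apart, since otherwise Rule 1 would have applied to the later of the two. A path through these $p+1$ points has length more than $p\delta$, so $p\delta<L$. Hence $L>0$ and $pb<m/4$. The recursive call therefore has fewer than $m/4$ cells.

We now bound the cost by induction on $m$. Call a point *early* if it is placed before Rule 3 is invoked, and *late* otherwise. If Rule 3 is never invoked, as is always the case for $m\le4$, all points are early. There are four kinds of adjacent pairs.

- *Two early points in one block, placed under the same $L$.* Both are within $\delta$ of the same leader, so the pair costs at most $2\delta\le16b\,c_{\rm opt}/m$. These pairs cost at most $16b\,c_{\rm opt}$ in total.
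- *Two early points in one block, placed under different values of $L$.* The pair costs at most the later value. Each value is charged at most once per block, and distinct powers of two bounded by $2c_{\rm opt}$ sum to at most $4c_{\rm opt}$. These pairs cost at most $4b\,c_{\rm opt}$ in total.
- *Two late points.* They are also adjacent in the new array. By induction, these pairs cost at most $88\sqrt{m/4}\;c_{\rm opt}$ in total.
- *Any other pair.* It crosses the right end of a block or the right end of a block's early prefix. There are at most $2b$ such pairs, each costing at most $c_{\rm opt}$.

Altogether, the cost is at most $(22b+44\sqrt m)\,c_{\rm opt}\le88\sqrt m\,c_{\rm opt}$. This proves Lemma 5. ◀

As in [6], spanning trees make the algorithm run in polynomial time. In the definition of $L$, replace the optimal cost by twice the largest minimum spanning tree weight of any prefix seen so far. This quantity is non-decreasing and lies between the current optimal cost and twice that cost, so only the constant changes.
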